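# The Cost of Private Learning in Exact Nash Equilibria of Linear-Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $N$-player linear-quadratic game of Cohen, He and Wang, in which every player learns a common unknown drift matrix $A$ from her own trajectory. We ask what ignorance of $A$ costs when the players use an exact Nash equilibrium of the game with horizon $T$. Under a diagonal dominance condition and a Lyapunov condition, equilibria exist, and in all of them player $i$ pays $T\,\mathbb E\lambda^i(A)+\kappa^i\log T+O((\log T)^{1/2+\epsilon})$. Here $\lambda^i$ is the full-information ergodic cost and $\kappa^i$ is explicit. The coefficient can be negative for all players at once. It can also have the opposite sign to the coefficient of myopic learning, although no deviation from myopic learning gains more than $O(\log\log T)$.

## 1 Introduction

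We study $N$ players who each steer a linear diffusion in $\mathbb R^d$ and pay a quadratic cost that depends on all the states. The diffusions share an unknown drift matrix, and each player sees only her own state. Her mistakes and experiments are invisible to the others, but they enter the others' costs. Our question is how much each player loses from not knowing the drift when everybody learns and experiments optimally.

Bardi and Priuli (2014) solved the ergodic game with known drift. Cohen, He and Wang (2026), henceforth CHW, introduced the version with private learning. They show that Thompson sampling has regret $O(\sqrt{T\log T})$ and is a Nash equilibrium for the ergodic cost. Neither statement addresses our question. Their regret freezes the opponents at the full-information stationary laws, so it omits the opponents' learning. The ergodic criterion ignores all costs of order $o(T)$.

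For a single controller, logarithmic regret is known when the input matrix is given (Cassel, Cohen and Koren, 2020; Jedra and Proutiere, 2022). Sharp constants in related problems appear in Lai (1986) and Wang and Janson (2021). The exactly optimal Bayesian controller is the dual controller of Feldbaum (1960), whose caution and probing were described by Bar-Shalom and Tse (1976). It generally has no closed form; see Wang, Ju and Hjalmarsson (2026) for a recent account.

In linear-quadratic games, Chu, Gao and Zhang (2026) and Plank and Zhang (2026) study the convergence of prescribed learning algorithms to full-information equilibria. In strategic experimentation (Bolton and Harris, 1999), learning is itself part of the equilibrium, but the externality is informational, whereas here no information passes between players. That information can be harmful is classical (Hirshleifer, 1971; Angeletos and Pavan, 2007), and Chiu and Hale (2026) show that exogenous privacy noise can lower a player's cost. We know of no earlier determination of the logarithmic term for exact equilibria of a game with controlled learning.

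Our main result determines this term. Even sharp regret bounds cannot do so. A change of size $1/t$ in a nearly optimal control costs its owner only $\int t^{-2}dt=O(1)$, but it changes her opponents' costs by order $\int t^{-1}dt=\log T$. This is the near-rationality effect of Akerlof and Yellen (1985). We must therefore locate the exact dual controls, in a weak sense, to precision $o(1/t)$.

We do this without solving a Bellman equation. A stopping argument in the style of Garsia (1973) and Gehring (1973) shows that equilibrium controls have slightly more than two moments. We then shift a player's trajectory and compensate by a change of measure, as in Bismut (1981). Differentiating her cost gives an identity for the occupation measure of her state. An adjoint linear system combines the $N$ identities into the equilibrium costs.

Section 2 recalls the full-information game. Section 3 introduces learning and states the results. Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendix.

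## 2 The ergodic $N$-player game with full information

The state and running cost of player $i\in[N]$ are
$$dX^i_t=(AX^i_t-\alpha^i_t)\,dt+\sigma^i dW^i_t,\qquad X^i_0=x^i_0,\tag{2.1}$$
$$F^i(\boldsymbol x,\alpha)=\tilde F^i(\boldsymbol x)+\tfrac12|\alpha|^2_{R^i},\qquad \tilde F^i(\boldsymbol x)=(\boldsymbol x-\bar{\boldsymbol x}_i)^\top\mathcal Q^i(\boldsymbol x-\bar{\boldsymbol x}_i).$$
The $W^i$ are independent Brownian motions, $|\alpha|_R^2=\alpha^\top R\alpha$, and $\mathcal Q^i$ has $d\times d$ blocks $Q^i_{jk}$.

**Assumption 2.1.** For each $i$, $\sigma^i$ is invertible, $R^i$ is symmetric positive definite, $\mathcal Q^i$ is symmetric, and
$$2\sum_{j\ne i}\|Q^i_{ij}\|_{\rm op}<\lambda_{\min}(Q^i_{ii}).\tag{2.2}$$

Condition (2.2) is the diagonal dominance (A4) of CHW, in operator norm and with an extra factor 2. It does not restrict the targets $\bar{\boldsymbol x}_i$ or the blocks $Q^i_{jk}$ with $j,k\ne i$, so externalities may be arbitrarily large.

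Suppose that $A=a$ is known. Let $P^i(a)\succ0$ be the stabilizing solution of
$$a^\top P+Pa-P(R^i)^{-1}P+2Q^i_{ii}=0.$$
Put $K^i=(R^i)^{-1}P^i$ and $D^i=a-K^i$. The block matrix
$$\mathsf B_{ij}(a)=Q^i_{ij}+\tfrac12\mathbf 1_{i=j}\,a^\top R^ia$$
is invertible by diagonal dominance, and the Riccati equation reads
$$(D^i)^\top R^iD^i=2\mathsf B_{ii}.\tag{2.3}$$
Define $\boldsymbol\eta(a)$ by $\sum_j\mathsf B_{ij}\eta^j=\sum_jQ^i_{ij}\bar x_i^j$. The equilibrium feedback and state are
$$\phi^i(a,x)=K^i(x-\eta^i)+a\eta^i,\qquad dX^{*i}_t=D^i(X^{*i}_t-\eta^i)\,dt+\sigma^idW^i_t.$$

Let $m^i(a)$ be the Gaussian stationary law of $X^{*i}$, and let $\lambda^i(a)$ be the stationary mean cost of player $i$. Let $f^i(a,x)$ be the mean of $\tilde F^i$ when $x^i=x$ and the other states are independent with laws $m^j(a)$. Finally, put
$$v^i(a,x)=\tfrac12(x-\eta^i)^\top P^i(x-\eta^i)+(R^ia\eta^i)^\top(x-\eta^i),$$
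so that $\nabla v^i=R^i\phi^i$. All these objects are smooth in $a$. We use the following standard form of the HJB equation.

**Proposition 2.1.** For all $a,x,\alpha$, with the index $i$ omitted,
$$f+\tfrac12|\alpha|_R^2+\nabla v^\top(ax-\alpha)+\tfrac12\operatorname{tr}(\sigma\sigma^\top P)=\lambda+\tfrac12|\alpha-\phi|_R^2 .$$

Indeed, up to a constant, the difference of the two sides is $f+\frac12|ax|_R^2-\frac12|D(x-\eta)|_R^2$. Its Hessian vanishes by (2.3), and its gradient at $\eta$ vanishes by the definition of $\boldsymbol\eta$. Taking $\alpha=\phi$ and integrating against $m$ identifies the constant.

## 3 Learning for the $N$-player game

**Assumption 3.1 (Prior distribution).** The matrix $A$ has law $\pi$, a nondegenerate Gaussian law conditioned on a compact convex set $\Theta\subset\mathbb R^{d\times d}$ with nonempty interior. For each $i$ there is $\mathsf L^i\succ0$ such that $\mathsf L^iD^i(a)+D^i(a)^\top\mathsf L^i\prec0$ for all $a\in\Theta$.

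The Lyapunov condition is automatic if $d=1$, or if $\Theta$ lies in a small neighborhood of any given matrix. With $\mathsf L^i=I$ it corresponds to the positivity hypothesis in Theorem 3.2 of CHW. We do not need their assumption that the feedback designed for one parameter stabilizes every other parameter. Assumptions 2.1 and 3.1 are in force from now on.

Fix a horizon $T$. We allow private randomization through a weak formulation in the spirit of Fleming and Pardoux (1982). We omit the player's index when possible and write $\Gamma=(\sigma\sigma^\top)^{-1}$.

**Definition 3.1.** A *strategy* consists of a probability space with a filtration $(\mathcal F_t)$, a matrix $A\sim\pi$, a Brownian motion $W$ for $\mathcal G_t=\mathcal F_t\vee\sigma(A)$, and $(\mathcal F_t)$-progressive processes $X,\alpha$ satisfying (2.1) and $\mathbb E\int_0^T|\alpha_t|^2dt<\infty$. We require the conditional law of $A$ given $\mathcal F_t$ to be
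$$\pi_t(da)\propto\exp\Big(\int_0^t(aX_r)^\top\Gamma(dX_r+\alpha_rdr)-\frac12\int_0^t|aX_r|_\Gamma^2dr\Big)\pi(da).\tag{3.1}$$

Condition (3.1) says that the player learns about $A$ only through her own state. By Girsanov's theorem, it holds for nonanticipating controls of linear growth that use the state and independent random draws. This includes Thompson sampling. It also includes the *myopic strategy*
$$\alpha_t=\bar\phi_t(X_t),\qquad \bar\phi_t(x)=\int\phi(a,x)\,\pi_t(da).$$

**Definition 3.2.** In a *profile*, the $N$ strategies share the matrix $A$ and are conditionally independent given $A$. Player $i$ pays $J^i_T=\mathbb E\int_0^TF^i(\boldsymbol X_t,\alpha^i_t)\,dt$. A profile is a *Nash equilibrium* if no player can lower her cost by changing her own strategy.

### 3.1 The learning coefficients

A *test function* $\ell(a,x)$ is a polynomial of degree at most two in $x$ with coefficients smooth in $a$. We write $\nabla\ell$ for its gradient in $x$, and $\ell'[b]$ for its derivative in $a$ in the matrix direction $b$. For a given player, put
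$$\bar\ell(a)=\int\ell(a,\cdot)\,dm(a),\qquad \mathsf G\ell(a,x)=\int_0^\infty\big(\mathbb E[\ell(a,X_t^*)\mid X_0^*=x]-\bar\ell(a)\big)dt .$$
Then $\mathsf G\ell$ is again a test function, computed from a Lyapunov equation.

Let $M=\int xx^\top m(dx)$ and $\Xi=\sigma\mathcal ZM^{-1/2}$, where the $d\times d$ matrix $\mathcal Z$ has independent standard normal entries. The matrix $\Xi/\sqrt t$ models the estimation error at time $t$. Let $\mathsf E_a$ denote expectation over $\Xi$ and an independent $X_\infty\sim m(a)$. With $\sigma_l$ the columns of $\sigma$, define a bilinear form $\mathcal H$ and a symmetric matrix $\Pi$ by
$$\mathcal H(b,\tilde b)=\mathsf E_a\big[\phi'(a,X_\infty)[b]^\top R\,\phi'(a,X_\infty)[\tilde b]\big],$$
$$y^\top\Pi x=\tfrac12\sum_l\mathcal H(\sigma_ly^\top M^{-1},\sigma_lx^\top M^{-1}).$$
Set
$$c(a)=\tfrac12\mathsf E_a\mathcal H(\Xi,\Xi),\qquad \omega(a,x)=\tfrac12\mathsf E_a\big|\phi'(a,x)[\Xi]\big|_R^2-x^\top\Pi x .$$
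The two terms of $\omega$ measure caution and probing: the cost of acting on a wrong estimate at $x$, and the value of the information collected at $x$. With all functions evaluated at $(a,X_\infty)$, define
$$\beta_0(\ell)=\mathsf E_a\big[\phi'[\Xi]^\top(\nabla\mathsf G\ell)'[\Xi]\big],\qquad
\beta(\ell)=\beta_0(\ell)-\mathsf E_a\big[(\nabla\mathsf G\omega)^\top R^{-1}\nabla\mathsf G\ell\big].$$

The effect of player $j\ne i$ on player $i$ is described by
$$\ell^i_j(a,x)=\nabla_j\tilde F^i(\boldsymbol\eta)^\top(x-\eta^j)+(x-\eta^j)^\top Q^i_{jj}(x-\eta^j).$$
Put $\ell^i_i=0$. Let $z^i_1(a),\dots,z^i_N(a)\in\mathbb R^d$ solve the adjoint system
$$\sum_j\mathsf B_{jk}^\top z^i_j=\nabla\ell^i_k(a,\eta^k),\qquad k\in[N].\tag{3.2}$$
Let $\tilde\ell^i_j$ be the test function that has the same Hessian as $\ell^i_j$, vanishes at $\eta^j$, and has gradient $\mathsf B_{jj}z^i_j$ there. Finally, set
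$$\kappa^i=\int\Big(c^i+\sum_{j=1}^N\beta^j(\tilde\ell^i_j)\Big)d\pi,\qquad
\kappa^i_{\rm my}=\int\Big(c^i+\sum_{j\ne i}\beta_0^j(\ell^i_j)\Big)d\pi.$$

### 3.2 Main results

**Theorem 3.1.** A Nash equilibrium exists for every $T$. For every $\epsilon>0$, uniformly over all Nash equilibria as $T\to\infty$,
$$J^i_T=T\,\mathbb E\lambda^i(A)+\kappa^i\log T+O\big((\log T)^{1/2+\epsilon}\big),\qquad i\in[N].$$

The proof starts from a decomposition of the cost. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,T)$, with a subscript $R$ for the weighted versions. Put
$$e^i_t=\alpha^i_t-\phi^i(A,X^i_t),\qquad \delta^i_t=\mathbb E[X^i_t\mid A]-\eta^i(A),$$
$$\Lambda^i(\ell)=\mathbb E\int_0^T\big(\ell(A,X^i_t)-\bar\ell(A)\big)dt .$$

**Proposition 3.1.** For every profile,
$$J_T^i-T\,\mathbb E\lambda^i(A)=\mathcal R^i+\sum_{j\ne i}\Lambda^j(\ell^i_j)+\sum_{j\ne k}\mathbb E\langle\delta^j,Q^i_{jk}\delta^k\rangle,$$
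where $\mathcal R^i=\mathbb E\big[\frac12\|e^i\|_{R^i}^2+v^i(A,x_0^i)-v^i(A,X^i_T)\big]$.

The term $\mathcal R^i$ is the regret studied by CHW. The next two propositions control it and the last sum.

**Proposition 3.2.** There are $p\in(1,3/2]$ and $C$ such that every Nash equilibrium satisfies $\mathbb E\|e^i\|^{2p}\le C(\log(T\vee3))^p$.

**Proposition 3.3.** Uniformly over Nash equilibria, and also for the myopic profile,
$$\mathcal R^i=\mathbb Ec^i(A)\log T+O(\log\log T),\qquad \mathbb E\|\delta^i\|^2=O(\log\log T).$$

The central step is the following identity, which is the one that needs exact optimality. For $N=1$ it gives the logarithmic correction to the first two moments of the occupation measure of an optimal dual controller.

**Proposition 3.4.** For every player $j$, test function $\ell$ and $\epsilon>0$, uniformly over Nash equilibria,
$$\Lambda^j(\ell)+\sum_{k\ne j}\Lambda^k\big(\nabla\ell(a,\eta^j)^\top\mathsf B_{jj}^{-1}\mathsf B_{jk}\,x\big)=\log T\int\beta^j(\ell)\,d\pi+O\big((\log T)^{1/2+\epsilon}\big).$$

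Our second theorem, together with Section 4.2, shows that very accurate approximate equilibria can give a different answer.

**Theorem 3.2.** In the myopic profile, no player can gain more than $O(\log\log T)$ by deviating, and
$$J^i_T=T\,\mathbb E\lambda^i(A)+\kappa^i_{\rm my}\log T+O\big(\sqrt{\log T\,\log\log T}\big).$$

## 4 Examples

Take $d=1$, $\sigma^i=R^i=1$ and $\mathcal Q^i=I_N$. With $\rho=\sqrt{a^2+2}$, we have $K=a+\rho$, $D=-\rho$, $K'=1+a/\rho$, and stationary variance $V=1/(2\rho)$. Since $\mathsf B$ is diagonal, $\tilde\ell^i_j=\ell^i_j$.

### 4.1 All players gain from ignorance

Let all targets be zero. Then $\eta=0$, $\mathsf E_a\Xi^2=1/V$, $c=K'^2/2$ and $\omega=0$. Also $\nabla\mathsf G(x^2)=x/\rho$, so $\beta(x^2)=-K'a/\rho^3$. Hence
$$\kappa^i=\int\frac{K'}{2\rho^3}\Big((a+\rho)\rho^2-2(N-1)a\Big)\pi(da).$$
Take $\Theta=[1/2,1]$ and $N\ge6$. The bracket is convex on $\Theta$ and negative at both endpoints, so $\kappa^i<0$ for every $i$.

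If $A$ were announced at time zero, each player would solve a scalar regulator problem. Its Riccati gain converges exponentially, so she would pay $T\,\mathbb E\lambda^i(A)+O(1)$. Announcing $A$ therefore harms every player by an amount that tends to infinity with $T$.

### 4.2 Exact and myopic play give opposite signs

Let $N=2$ and $\tilde F^i=(x^i-1)^2+(x^j-b)^2$, where $j\neq i$ and $b\in\mathbb R$. Then $\eta=2/\rho^2$, $M=V+\eta^2$, and
$$\phi'=K'(x-\eta)+\nu,\qquad \nu=\eta(1+2a/\rho).$$
For $\ell=x$ we have $\nabla\mathsf G\ell=1/\rho$. Moreover,
$$\mathsf E_a\nabla\mathsf G\omega=\frac1\rho\Big(\frac{K'\nu}{M}-\frac{(K'^2V+\nu^2)\eta}{M^2}\Big)=\frac{a\eta(K'V-\nu\eta)}{\rho^2M^2}.$$
Therefore
$$\beta_0(x)=-\frac{a\eta(\rho+2a)}{\rho^4M},\qquad \beta(x)=-\frac{a\eta V(2\rho+3a)}{\rho^4M^2}.$$
On $\Theta=[-1.1,-0.9]$ we have $\beta_0(x)<0<\beta(x)$, so myopic and optimal learning displace the state in opposite directions.

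The coefficients $\kappa^i$ and $\kappa^i_{\rm my}$ are affine in $b$, with slopes $-2\int\beta(x)d\pi$ and $-2\int\beta_0(x)d\pi$. Thus $\kappa^i<0<\kappa^i_{\rm my}$ for large $b$, and both signs are reversed for large $-b$.

## 5 Conclusion and future outlook

All Nash equilibria have the same cost of learning to leading order. It consists of the player's own estimation loss and of externalities from estimation, caution and probing, propagated through the best responses. The externalities can outweigh the own loss.

We have not proved that the equilibrium is unique, and we do not know whether the factor 2 in (2.2) can be removed. It would also be interesting to know whether the remainder in Theorem 3.1 is bounded.

## A Appendix

Put $L=\log(T\vee3)$. Constants never depend on $T$ or on the strategies. Coefficients without an argument are evaluated at $A$. We write $\|\cdot\|_k$ for the $L^k(\mathbb P)$ norm, and for processes we use the following notation:

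- $[\![y]\!]^2=\mathbb E\|y\|^2$.
- $y\approx\tilde y$ means $[\![y-\tilde y]\!]^2\le C\log L$.
- $y$ is *tame* if $\sup_t\|y_t\|_k\le C_k$ for every $k<\infty$.

### A.1 Proof of Proposition 3.1

Expanding around $\boldsymbol\eta$ gives
$$\tilde F^i(\boldsymbol x)=f^i(a,x^i)+\sum_{j\ne i}\big(\ell^i_j(a,x^j)-\bar\ell^i_j(a)\big)+\sum_{j\ne k}(x^j-\eta^j)^\top Q^i_{jk}(x^k-\eta^k).$$
For the first term and the control cost, use Proposition 2.1 and Itô's formula for $v^i(A,X^i_t)$. For the last sum, use conditional independence given $A$. ∎

### A.2 Auxiliary results

Fix a player and a strategy. For a process $y$, let $\Delta=\Delta[y]$ solve $\dot\Delta=D\Delta-y$ with $\Delta_0=0$. If $X^*$ starts at $x_0$ and uses the same $A$ and $W$, then $X=X^*+\Delta[e]$. The Riccati equation gives
$$\mathcal E[y]:=\tfrac12\|y\|_R^2-\tfrac12\Delta_T^\top P\Delta_T=\int_0^T\Big(\Delta^\top Q_{ii}\Delta+\tfrac12|K\Delta+y|_R^2\Big)dt.\tag{A.1}$$
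Since $D$ is uniformly stable,
$$\|\Delta\|^2+\sup_t|\Delta_t|^2\le C\|y\|^2,\qquad C^{-1}\|y\|^2\le\mathcal E[y]\le C\|y\|^2 .$$

Put $q=q^i=2\sum_{j\ne i}Q^i_{ij}\delta^j$, which is a function of $(A,t)$. By Proposition 3.1, a best response minimizes the expectation of either of
$$\mathcal C_0=\tfrac12\|e\|_R^2-v(A,X_T)+\langle X-\eta,q\rangle,$$
$$\mathcal C[e]=\mathcal E[e]-\nabla v(A,X_T^*)^\top\Delta_T[e]+\langle\Delta[e],q\rangle .$$
The two differ by a function of $(A,W)$.

Split $e=u+w$, where
$$u_t=\alpha_t-\bar\phi_t(X_t),\qquad w_t=\bar\phi_t(X_t)-\phi(A,X_t).$$
Then $u$ is $(\mathcal F_t)$-adapted and $\mathbb E[w_t|\mathcal F_t]=0$. Let $\mu_t$ be the mean of $\pi_t$. The innovation $B$, defined by $\sigma dB=dX+(\alpha-\mu X)dt$, is an $(\mathcal F_t)$-Brownian motion. Define the $(\mathcal F_t)$-adapted process
$$d\hat X_t=\Big(\int D(a)(\hat X_t-\eta(a))\,\pi_t(da)\Big)dt+\sigma dB_t,\qquad \hat X_0=x_0 .$$
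The state $X$ solves the same equation with the additional drift $-u$. By the Lyapunov condition, $\|X-\hat X\|\le C\|u\|$.

Finally, for a small constant $c_0>0$ fixed in Section A.2.1, put
$$H_t=\int_0^tX_rX_r^\top dr,\qquad S_t=\int_0^t\sigma dW_rX_r^\top,$$
$$O_t=\{H_t\succeq c_0tI\},\qquad \varepsilon_t^2=\int|a-A|^2\pi_t(da).$$

**Lemma A.1.** For every strategy and every $k\geq2$:

(a) If $r\le t$, then $\mathbf 1_{O_r}\mathbb E[\varepsilon_t^k|\mathcal F_t]\le C_k(1+r)^{-k/2}$.

(b) The processes $X^*$ and $\hat X$ are tame. There is $t_0=\zeta_0+C\|u\|^2$, with $\|\zeta_0\|_k\le C_k$, such that $O_t$ occurs for all $t\in[t_0,T]$ and $\int_0^{t_0\wedge T}(1+|\hat X|^2+|X|^2)dt\le Ct_0$.

(c) There is $\zeta\geq0$ with $\|\zeta\|_k\le C_kL$ such that $\|e\|^2\le C\|u\|^2+\zeta$ and $\|u\|^2\le C\|e\|^2+\zeta$.

Let $p$ be the exponent of Proposition 3.2, whose proof uses only Lemma A.1. Call a strategy *moderate* if $\mathbb E\|e\|^{2p}\le CL^p$. By (c), $u$ and $w$ then satisfy the same bound. Also by (c), the myopic strategy is moderate.

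Set $s=L^{64/(p-1)}$. Whenever $s$ is used, $T$ is so large that $s<T$. Define
$$Y_t=\int_0^t\sigma dW_r(X_r^*)^\top M^{-1},\qquad \xi_t=\mathbf 1_{t\ge s}\,Y_t/t,\qquad w_t^\circ=\phi'(A,X_t^*)[\xi_t],$$
$$\hat\xi_t=\mathbf 1_{O_t}(\mu_t-A),\qquad \hat w_t=\mathbf 1_{O_t}\big(\bar\phi_t(\hat X_t)-\phi(A,\hat X_t)\big).$$
The processes in the first line depend only on $(A,W)$. Each of $\xi_t,w_t^\circ,\hat\xi_t,\hat w_t$ has $L^k$ norm at most $C_k(1+t)^{-1/2}$.

**Lemma A.2.** For a moderate strategy:

(a) If $y,y^*$ are tame and $[\![y-y^*]\!]^2\le CL$, then
$$\mathbb E\int_s^T|\hat\xi\otimes y-\xi\otimes y^*|^2dt\le CL^{-2}\qquad\text{and}\qquad \hat\xi\otimes y\approx\xi\otimes y^*.$$

(b) $\mathbb E\int_s^T(|w-\hat w|^2+|\hat w-w^\circ|^2)dt\le CL^{-2}$.

For the last lemma, fix a test function $\ell$ and put $\gamma=R^{-1}\nabla\mathsf G\ell$. Define
$$\dot h^*_t=Dh^*_t-\gamma(A,X^*_t),\quad h_0^*=0,\qquad Z_t^\circ=-\int_0^t(\sigma^{-1}\xi_rh_r^*)^\top dW_r .$$
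Given $A=a$, the pair $(X^*,h^*)$ is a stable linear diffusion. Under $\mathsf E_a$, let $(X_\infty,h_\infty)$ have its stationary law and be independent of $\Xi$.

**Lemma A.3.**

(a) For a polynomial $f$ with bounded $A$-measurable coefficients, $t\ge s$ and $0\le r\le t$,
$$\Big\|\mathbb E[f(X_t^*,h_t^*)\,\xi_t^{\otimes2}|\mathcal G_r]-t^{-1}\mathsf E_A[f(X_\infty,h_\infty)\,\Xi^{\otimes2}]\Big\|_2\le C(r^{1/2}t^{-3/2}+t^{-5/4}).$$

(b) The variable $\frac12\|w^\circ\|_R^2-c(A)\log(T/s)$ has mean $O(1)$ and second moment $O(L)$.

(c) If $y$ is one of $X^*-\eta$, $w^\circ$, $\Delta[w^\circ]$, and $f$ is a function of $(A,t)$, then $\mathbb E[\langle y,f\rangle^2|A]\le C\|f\|^2$. In particular, $\|\mathbb E[y|A]\|\le C$.

(d) $\mathbb E[Z_T^\circ\cdot\frac12\|w^\circ\|_R^2]=-2L\,\mathbb E\,\mathsf E_A[h_\infty^\top\Pi X_\infty]+O(\log L)$.

#### A.2.1 Proof of Lemma A.1

Let $a_0$ and $\mathcal P_0$ be the mean and precision of the untruncated prior. By (3.1), $\pi_t$ is a Gaussian law conditioned on $\Theta$. Before conditioning, its precision $\mathcal P_t$ and mean $\hat a_t$ satisfy
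$$\mathcal P_tb=\mathcal P_0b+\Gamma bH_t,\qquad \mathcal P_t(\hat a_t-A)=\Gamma S_t+\mathcal P_0(a_0-A).\tag{A.2}$$
On $O_r$ we have $\mathcal P_t\succeq(1+r)/C$ for $t\geq r$. Reweighting a Gaussian law by a log-concave function does not increase the centered absolute moments of order at least one of any linear functional (Brascamp and Lieb, 1976, Theorem 5.1). Since $\Theta$ is convex and $A$ has conditional law $\pi_t$, part (a) follows.

Let $(\tilde X,\tilde W)$ be either $(X^*,W)$ or $(\hat X,B)$. The drift of $\tilde X$ is $D_t\tilde X_t$ plus a bounded term, with $D_t$ in the convex hull of $D(\Theta)$. Itô's formula for powers of $\tilde X^\top\mathsf L\tilde X$ and the Burkholder–Davis–Gundy inequality bound all moments of $\sup_{[n,n+1]}|\tilde X|$, uniformly in $n$. Summing over dyadic intervals, we obtain $\zeta_1\ge1$ with all moments bounded such that
$$|\tilde X_t|^2+\Big|\int_0^t\sigma d\tilde W\tilde X^\top\Big|\le\zeta_1(1+t)^{3/4},\qquad t\le T.$$
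Itô's formula for $\tilde X^\top\mathsf L\tilde X$ then gives $\int_0^t|\tilde X|^2\le C(t+\zeta_1^4)$. For a unit vector $z$, Itô's formula for $(z^\top\tilde X)^2$ gives
$$t|\sigma^\top z|^2\le3\zeta_1(1+t)^{3/4}+C(t+\zeta_1^4)^{1/2}\Big(\int_0^t(z^\top\tilde X)^2\Big)^{1/2}.$$
Hence, for some $c_0>0$, we have $\int_0^t(z^\top\tilde X)^2\ge4c_0t$ for all unit $z$ and all $t\ge C\zeta_1^4$. Since
$$z^\top H_tz\ge\tfrac12\int_0^t(z^\top\tilde X)^2-\|X-\tilde X\|^2,$$
the event $O_t$ occurs for all $t\ge C(\zeta_1^4+\|X-\tilde X\|^2)$. Taking $\tilde X=\hat X$ proves (b).

For (c), note that $|w_t|\le C\varepsilon_t(1+|X_t|)$ and that $\varepsilon_t$ is bounded. Splitting the integral according to $O_t$ gives
$$\|w\|^2\le C\|X-\tilde X\|^2+C\zeta_1^4+C\int_0^T\mathbf 1_{O_t}\varepsilon_t^2(1+|\tilde X_t|^2)dt .$$
By (a), the last integral has $L^k$ norm at most $C_kL$. The two choices of $\tilde X$ give the two inequalities. ∎

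#### A.2.2 Proof of Lemma A.2

Let $t\ge s$. From (A.2),
$$\mathcal P_t(\hat a_t-A-\xi_t)=\Gamma(S_t-Y_tM)-\Gamma\xi_t(H_t-tM)+\mathcal P_0(a_0-A-\xi_t).$$
We have $\|S_t-Y_tM\|_2\le C[\![e]\!]$ and $\|\int_0^tX^*X^{*\top}-tM\|_2\le C\sqrt t$. Also
$$\Big|H_t-\int_0^tX^*X^{*\top}\Big|\le C\|e\|\Big(\int_0^t|X^*|^2\Big)^{1/2}+C\|e\|^2 .$$
Hölder's inequality and moderateness therefore give $\mathbb E[\mathbf 1_{O_t}|\hat a_t-A-\xi_t|]\le CL/t$.

Consider the event on which $O_t$ holds, $\operatorname{dist}(A,\partial\Theta)\ge2t^{-1/4}$, and $|\hat a_t-A|\le t^{-1/4}$. On this event, Gaussian tails give $|\mu_t-\hat a_t|\le Ce^{-\sqrt t/C}$. Its complement has probability at most $Ct^{-1/4}$. This follows from the convexity of $\Theta$, Markov's inequality, and $\mathbb P(O_t^c)\le\mathbb Et_0/t\le CL/t$.

Cauchy–Schwarz on the complement now gives $\|\hat\xi_t-\xi_t\|_1\le Ct^{-5/8}$. Interpolating with the $L^7$ bound yields
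$$\|\hat\xi_t-\xi_t\|_4\le Ct^{-1/2-1/64}.$$
Thus $\mathbb E\int_s^T|\hat\xi-\xi|^2|y|^2\le Cs^{-1/32}$. By tameness,
$$\mathbb E\int_s^T|\xi|^2|y-y^*|^2dt\le C\int_s^T\frac{\|y_t-y^*_t\|_2}{t}dt\le C\sqrt{L/s}.$$
Both bounds are $O(L^{-2})$. The interval $[0,s]$ contributes $O(\log s)=O(\log L)$. This proves (a).

Taylor's formula gives
$$\hat w_t=\phi'(A,\hat X_t)[\hat\xi_t]+O\big(\mathbf 1_{O_t}\varepsilon_t^2(1+|\hat X_t|)\big).$$
So (a), with $y=(1,\hat X)$ and $y^*=(1,X^*)$, bounds $\hat w-w^\circ$. Next,
$$|w_t-\hat w_t|\le C\mathbf 1_{O_t^c}(1+|X_t|)+C\mathbf 1_{O_t}\varepsilon_t|X_t-\hat X_t| .$$
By Lemma A.1(b), the first term contributes at most $C\mathbb E[t_0\mathbf 1_{t_0\ge s}]\le CL^ps^{1-p}$. By Lemma A.1(a), the second contributes at most $C[\![u]\!]^2/s$. Both are $O(L^{-2})$. ∎

#### A.2.3 Proof of Lemma A.3

We work conditionally on $A$, and all bounds are uniform in $A$. Write $t'=t-\sqrt t$.

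(a) The claim is immediate if $r>t/2$. Otherwise replace $Y_t$ by $Y_{t'}-Y_r$, which changes it by $O(\sqrt r+t^{1/4})$ in every $L^k$. Conditioning on $\mathcal G_{t'}$ replaces $f$ by its stationary mean, up to an exponentially small error. Finally, Itô's isometry gives
$$\mathbb E[(Y_{t'}-Y_r)^{\otimes2}|\mathcal G_r]=(t'-r)\,\mathsf E_A\Xi^{\otimes2}+O(1+|X_r^*|^2).$$

(b) Put $y_t=\frac12|w_t^\circ|_R^2-c(A)/t$. By (a), $|\mathbb Ey_t|\le Ct^{-5/4}$ and $|\mathbb Ey_ry_t|\le Cr^{-1}(r^{1/2}t^{-3/2}+t^{-5/4})$ for $s\le r\le t$. Integrate these bounds.

(c) For $X^*-\eta$, use the exponential decay of the mean and covariance. For $w^\circ$, Itô's isometry gives
$$\big\|\mathbb E[X_t^*\otimes(Y_t-Y_r)|\mathcal G_r]\big\|_2\le C\int_r^te^{-(t-z)/C}dz\le C.$$
Hence $\|\mathbb E[w_t^\circ|\mathcal G_r]\|_2\le C\sqrt r/t$ and $|\mathbb E[w_r^\circ\otimes w_t^\circ]|\le C/t$ for $s\le r\le t$. By Hardy's inequality, the kernel $1/\max(r,t)$ is bounded on $L^2(0,\infty)$, which proves the claim for $w^\circ$. The claim for $\Delta[w^\circ]$ follows because the adjoint of $\Delta[\cdot]$ is bounded.

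(d) Since $Z^\circ$ is a martingale, the left side equals $\int_s^T\mathbb E[Z_t^\circ\frac12|w_t^\circ|_R^2]dt$. We have $\|Z_t^\circ\|_k\le C_k\sqrt{\log t}$ and $\|Z_t^\circ-Z_{t'}^\circ\|_k\le C_kt^{-1/4}$. Replace $(Z_t^\circ,Y_t)$ by its value at $t'$, average over $X_t^*$ given $\mathcal G_{t'}$, and undo the replacement. This gives
$$\mathbb E\big[Z_t^\circ\tfrac12|w_t^\circ|_R^2\big]=t^{-2}\,\mathbb E\big[Z_t^\circ\tfrac12\mathcal H(Y_t,Y_t)\big]+O(t^{-9/8}).$$
By Itô's formula, the expectation on the right equals
$$\int_s^t\mathbb E[Z_r^\circ X_r^{*\top}\Pi X_r^*]\,dr-\int_s^t\mathbb E\,\mathcal H(Y_r,\xi_rh_r^*X_r^{*\top}M^{-1})\,dr .$$
The first integrand is $O(r^{-1/4})$, by the same replacement and $\mathbb EZ_{r'}^\circ=0$. For the second, write $\Xi=\sum_l\sigma_lz_l^\top$ with independent $z_l\sim N(0,M^{-1})$. Then
$$\mathsf E_A\mathcal H(\Xi,\Xi hx^\top M^{-1})=2h^\top\Pi x .$$
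By (a), the second integrand is therefore $2\mathsf E_A[h_\infty^\top\Pi X_\infty]+O(r^{-1/4})$. Integrating in $r$ and $t$ proves (d). ∎

### A.3 Proof of Proposition 3.2

Multiplying $F^i$ by a positive constant changes neither $\phi^i$ nor the best responses. In Sections A.3 and A.4 we therefore assume $\lambda_{\min}(Q^i_{ii})=1$. Then $\|\Delta[y]\|^2\le\mathcal E[y]$, and the numbers $\theta_{ij}=2\|Q^i_{ij}\|_{\rm op}$ satisfy $\sum_{j\ne i}\theta_{ij}\le\theta$ for some $\theta\in(0,1)$. Fix $\vartheta\in(1,1/\theta)$.

**Step 1: Switching to myopic play.** Consider a best response to arbitrary opponents, and write $\mathcal E=\mathcal E[e]$ and $\mathcal U=\|u\|^2$. For $r>0$, switch to myopic play at
$$\tau=\inf\Big\{t:\int_0^t|u|^2>r\Big\}\wedge T,$$
keeping the same $A$ and $W$. After $\tau$, the new triple $(X,H,S)$ solves an equation with locally Lipschitz coefficients, and the state drift grows linearly. The new control depends only on $\mathcal F_\tau$ and later observations, so (3.1) persists by Girsanov's theorem.

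The error $e^r$ of this strategy equals $e$ on $\{\mathcal U\le r\}$. By Lemma A.1(c), $\|e^r\|^2\le Cr+\zeta_r$ with $\|\zeta_r\|_2\le CL$. For any $\iota>0$, Young's inequality gives
$$\mathcal C[e]\ge(\tfrac12-\iota)\mathcal E-\tfrac12\|q\|^2-C_\iota(1+|X_T^*|^2),$$
$$\mathcal C[e^r]\le\iota\|q\|^2+C_\iota(r+\zeta_r+1+|X_T^*|^2).$$
Take $\iota$ small and use optimality. Splitting according to whether $\zeta_r+1+|X_T^*|^2$ exceeds $r$, we get
$$\mathbb E[\mathcal E\mathbf 1_{\mathcal U>r}]\le\mathbb E[(\vartheta\|q\|^2+Cr)\mathbf 1_{\mathcal U>r}]+C\min(L,L^2/r).\tag{A.3}$$

**Step 2: Gaining integrability.** For $p\in(1,3/2]$ and $\bar r>0$, let
$$\Phi(x)=\int_0^x(y\wedge\bar r)^{p-1}dy .$$
This function is convex and grows linearly, so all expectations below are finite. It satisfies $\Phi\le x\Phi'\le p\Phi$, and hence $y\Phi'(x)\le\Phi(y)+(p-1)\Phi(x)$. The constants in this step do not depend on $p$ or $\bar r$.

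Integrate (A.3) against $(p-1)r^{p-2}dr$ over $(0,\bar r)$ to get
$$\mathbb E[\mathcal E\Phi'(\mathcal U)]\le\vartheta\,\mathbb E\Phi(\|q\|^2)+C(p-1)\mathbb E\Phi(\mathcal U)+CL^p .$$
Lemma A.1(c) gives $\mathbb E\Phi(\mathcal U)\le C\mathbb E\Phi(\mathcal E)+CL^p$. It also shows that $\mathcal E\le C\mathcal U$ or $\mathcal E\le C\zeta$, so that $\Phi(\mathcal E)\le C^{p-1}\mathcal E\Phi'(\mathcal U)+C\zeta^p$. Therefore
$$\big(C^{1-p}-C(p-1)\big)\mathbb E\Phi(\mathcal E)\le\vartheta\,\mathbb E\Phi(\|q\|^2)+CL^p .$$

**Step 3: Closing the estimate.** We have $\|q^i\|\le\sum_{j\ne i}\theta_{ij}\mathbb E[\mathcal E^j|A]^{1/2}+C$. The convexity of $x\mapsto\Phi(x^2)$ and of $\Phi$ gives
$$\mathbb E\Phi(\|q^i\|^2)\le\theta\max_{j\ne i}\mathbb E\Phi(\mathcal E^j)+C.$$
Since $\vartheta\theta<1$, we can fix $p$ close to 1 and $\theta_1<1$ such that every best response satisfies
$$\mathbb E\Phi(\mathcal E^i)\le\theta_1\max_{j\ne i}\mathbb E\Phi(\mathcal E^j)+CL^p.\tag{A.4}$$
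In an equilibrium, maximize over $i$, rearrange, and let $\bar r\to\infty$. ∎

### A.4 Proof of Proposition 3.3

For a moderate strategy, put $\tilde e=e-w^\circ$ and $n^2=\mathbb E\mathcal E[\tilde e]$. Since $\mathbb E[u_t^\top Rw_t]=0$, Lemma A.2(b) gives
$$\mathbb E\langle\tilde e,w^\circ\rangle_R=\mathbb E\int_s^T(w-w^\circ)^\top R(w^\circ-u)\,dt=O(1).\tag{A.5}$$
Expand $\mathcal C[w^\circ+\tilde e]$ using (A.1), (A.5) and $\|\Delta_T[w^\circ]\|_2\le C$. This yields
$$\mathbb E\mathcal C[e]=\mathbb E\mathcal C[w^\circ]+n^2+\mathbb E\langle\Delta[\tilde e],q\rangle+O(1+n).\tag{A.6}$$
The first term on the right does not depend on the player's strategy.

The myopic strategy has $n^2\le C\log L$. To see this, use Lemma A.1(c) with horizon $s$, and Lemma A.2(b) on $[s,T]$. Comparing an equilibrium strategy with the myopic one in (A.6), we obtain
$$n_i^2\le\big(n_i+C\sqrt{\log L}\big)[\![q^i]\!]+C(n_i+\log L).$$
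By Lemma A.3(c), $[\![\delta^j]\!]\le n_j+C$, so $[\![q^i]\!]\le\theta\max_jn_j+C$. Taking the largest $n_i$ gives $\max_in_i^2\le C\log L$.

For equilibria and for the myopic profile, we conclude that
$$e\approx w^\circ,\qquad u\approx0,\qquad \delta\approx0,\qquad \mathbb E|X_T|^2+\mathbb Et_0\le C\log L.\tag{A.7}$$
The bound on $u$ uses $u_t=\mathbb E[e_t|\mathcal F_t]$ on $[0,s]$ and $u=\tilde e-(w-w^\circ)$ on $[s,T]$. The formula for $\mathcal R^i$ follows from (A.5), (A.7) and Lemma A.3(b). ∎

### A.5 Proof of Proposition 3.4

We omit the index $j$. Since $dX=(D(X-\eta)-e)dt+\sigma dW$, Itô's formula for $\mathsf G\ell(A,X_t)$ and (A.7) give
$$\Lambda(\ell)=-\mathbb E\langle e,\gamma(A,X)\rangle_R+O(\log L).\tag{A.8}$$
We construct a deviation that changes $e$ approximately in the direction $\gamma(A,X)$.

**Step 1: An exact first-order condition.** Let $\chi_t$ be the indicator of $O_t\cap\{|\hat X_t|\le T\}$, and solve
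$$\dot h_t=D(\mu_t)h_t-\chi_t\gamma(\mu_t,\hat X_t),\qquad h_0=0 .$$
Since $\mu_t\in\Theta$, the process $h$ is bounded for fixed $T$. It is $(\mathcal F_t)$-adapted. Put
$$Z_t=\int_0^t(\sigma^{-1}(A-\mu_r)h_r)^\top dW_r,\qquad g_t=(K(\mu_t)-K(A))h_t+\chi_t\gamma(\mu_t,\hat X_t).$$
For $\iota\in\mathbb R$, define
$$X^\iota=X+\iota h,\qquad \alpha^\iota=\alpha+\iota(\mu h-\dot h),\qquad d\mathbb P^\iota=e^{\iota Z_T-\iota^2[Z]_T/2}\,d\mathbb P .$$

We check that this is a strategy. Under $\mathbb P^\iota$, the matrix $A$ still has law $\pi$, and $(X^\iota,\alpha^\iota)$ solves (2.1) with the Brownian motion $W-\iota\int\sigma^{-1}(A-\mu)h\,dt$. The new posterior is (3.1) with $aX$ replaced by $aX+\iota(a-\mu)h=aX^\iota-\iota\mu h$. Moreover,
$$dX^\iota+\alpha^\iota dt=dX+\alpha\,dt+\iota\mu h\,dt .$$
Up to a factor independent of $a$, the new posterior is therefore (3.1) for $(X^\iota,\alpha^\iota)$.

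The error of this strategy is $e+\iota g$. For fixed $T$, the quantities $h$, $g$ and $[Z]_T$ are bounded, and $\mathcal C_0\in L^p$ by Proposition 3.2. We may thus differentiate the expected cost at its minimum $\iota=0$:
$$0=\mathbb E\langle e,g\rangle_R+\mathbb E\langle h,q\rangle-\mathbb E[\nabla v(A,X_T)^\top h_T]+\mathbb E[Z_T\mathcal C_0].\tag{A.9}$$

**Step 2: Approximating the perturbation.** The Lyapunov condition gives
$$|h_t|\le C\int_0^te^{-(t-r)/C}\mathbf 1_{O_r}(1+|\hat X_r|)\,dr .$$
Hence $h$ is tame. By Lemma A.1(a) and the Burkholder–Davis–Gundy inequality,
$$\big\||A-\mu_t|\,|h_t|\big\|_k\le C_k(1+t)^{-1/2},\qquad \|Z_T\|_k\le C_k\sqrt L.\tag{A.10}$$
Lemma A.1(b) and (A.7) give $\hat X\approx X$, $(1-\chi)(1+|\hat X|)\approx0$ and $\mathbf 1_{O_t^c}h_t\approx0$. We also have $[\![\hat X-X^*]\!]^2\le CL$. Subtracting the equations for $h$ and $h^*$ therefore gives $[\![h-h^*]\!]^2\le CL$.

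Now apply Taylor's formula on $O_t$ and Lemma A.2(a). The Taylor remainders are $|\hat\xi_t|^2$ times tame processes, so they are $\approx0$. We obtain
$$\chi\gamma(\mu,\hat X)\approx\gamma(A,X)+\gamma'(A,X^*)[\xi],\tag{A.11}$$
$$(K(\mu)-K(A))h\approx K'[\xi]h^*,\qquad (\mu-A)h\approx\xi h^* .$$
In particular, $\|Z_T-Z_T^\circ\|_2^2\le C\log L$.

**Step 3: The first three terms of (A.9).** In this step, equalities hold up to $O(\sqrt{L\log L})$. Step 2, (A.7), (A.8) and Lemma A.3(a) give
$$\mathbb E\langle e,g\rangle_R=-\Lambda(\ell)+L\,\mathbb E\Big[\beta_0(\ell)+\mathsf E_A\big[\phi'[\Xi]^\top RK'[\Xi]h_\infty\big]\Big].\tag{A.12}$$
Next, $\mathbb E[h_t^*|A]$ converges exponentially to
$$D^{-1}\gamma(A,\eta)=-(D^\top RD)^{-1}\nabla\ell(A,\eta).$$
Since $q\approx0$ and $[\![h-h^*]\!]^2\le CL$, identity (2.3) gives
$$\mathbb E\langle h,q\rangle=-\sum_{k\ne j}\Lambda^k\big(\nabla\ell(a,\eta^j)^\top\mathsf B_{jj}^{-1}\mathsf B_{jk}x\big).\tag{A.13}$$
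The third term of (A.9) is $O(\sqrt{\log L})$ by (A.7).

**Step 4: The change of measure.** We claim that
$$\mathbb E[Z_T\mathcal C_0]=-2L\,\mathbb E\,\mathsf E_A[h_\infty^\top\Pi X_\infty]+O(L^{1/2+\epsilon}).\tag{A.14}$$
Write
$$\mathcal C_0=\tfrac12\|w^\circ\|_R^2+\langle\tilde e,w^\circ\rangle_R+\tfrac12\|\tilde e\|_R^2-v(A,X_T)+\langle X-\eta,q\rangle .$$

*The first term.* We have $\mathbb E[Z_T-Z_T^\circ|A]=0$. By Lemma A.3(b), replacing $Z_T$ by $Z_T^\circ$ therefore costs $O(\sqrt{L\log L})$. Lemma A.3(d) then gives the main term in (A.14).

*The last three terms.* Interpolate between $\mathbb E\|\tilde e\|^2\le C\log L$ and $\mathbb E\|\tilde e\|^{2p}\le CL^p$. This gives $k_1>2$ such that $\|\tilde e\|$ has $L^{k_1}$ norm at most $CL^{\epsilon/2}$. By Hölder's inequality and (A.10),
$$\mathbb E\big[|Z_T|\big(\|\tilde e\|^2+\|\tilde e\|\,\|q\|\big)\big]\le CL^{1/2+\epsilon}.$$
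Substitute $X=X^*+\Delta[w^\circ]+\Delta[\tilde e]$. The parts involving $\tilde e$ are covered by this bound. The rest of the terminal term contributes $O(\sqrt L)$. The rest of the linear term contributes $O(\sqrt L\,[\![q]\!])$ by Lemma A.3(c).

*The second term.* Cauchy–Schwarz is not sufficient here. We use instead that $Z_t$ is nearly known to the player. By Lemma A.2(b), (A.10) and the martingale property,
$$\mathbb E[Z_T\langle\tilde e,w^\circ\rangle_R]=\int_s^T\mathbb E[Z_tu_t^\top R\hat w_t]\,dt+O(1).$$
We have $Z_t=Z_t(A)$, where
$$Z_t(a)=\int_0^t((a-\mu_r)h_r)^\top\Gamma(dX_r+\alpha_rdr-aX_rdr)$$
is a polynomial in $a$ with $\mathcal F_t$-measurable coefficients. Since $\mathbb E[\hat w_t|\mathcal F_t]=0$, we may replace $Z_t$ by $Z_t(A)-Z_t(\mu_t)$ in the integral. Now
$$|Z_t(A)-Z_t(\mu_t)|\le C|A-\mu_t|\Big(\Big|\int_0^th_r\otimes dW_r\Big|+\int_0^t|\mu_t-\mu_r|\,|h_r|\,|X_r|\,dr\Big).$$

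On $O_t$, the product $|\mu_t-\mu_r||h_r|$ has $L^k$ norm at most $C_k(1+r)^{-1/2}$, by (A.10) and Lemma A.1(a). Split $X=\hat X+(X-\hat X)$. Use Minkowski's inequality for the first part and Cauchy–Schwarz in time for the second. On $O_t$, the bracket then has $L^{1+p}$ norm at most $C(\sqrt t+L)\le C\sqrt t$.

Since $1+p>2$ and $\hat w_t$ vanishes outside $O_t$, Hölder's inequality gives
$$\big\|(Z_t(A)-Z_t(\mu_t))\hat w_t\big\|_2\le Ct^{-1/2}.$$
The second term is therefore $O(1+\sqrt L\,[\![u]\!])=O(\sqrt{L\log L})$. This proves (A.14).

**Step 5: Identifying the constant.** The $x$-derivative of $\phi'(a,x)[b]$ is $K'[b]$. So the terms containing $h_\infty$ in (A.12) and (A.14) add up to $L\,\mathbb E\,\mathsf E_A[\nabla\omega(A,X_\infty)^\top h_\infty]$.

For the stationary process, $h_0^*=-\int_0^\infty e^{Dr}\gamma(a,X^*_{-r})dr$. Also
$$\nabla\mathsf G\omega(a,x)=\int_0^\infty e^{D^\top r}\,\mathbb E[\nabla\omega(a,X_r^*)|X_0^*=x]\,dr.$$
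By stationarity,
$$\mathsf E_a[\nabla\omega^\top h_\infty]=-\mathsf E_a[(\nabla\mathsf G\omega)^\top\gamma]=\beta(\ell)-\beta_0(\ell).$$
Inserting (A.12)–(A.14) into (A.9) proves the proposition. ∎

### A.6 Proof of Theorem 3.1

#### A.6.1 Existence

Fix $T$. Identify a strategy with the law of $(A,W,X,U)$, where $U_t=\int_0^t\alpha_r\,dr$. We use weak convergence of laws, with the uniform topology on paths. The set of strategies is convex, because a player may toss a coin at time zero.

*Compactness.* Consider a sequence with $\mathbb E\|\alpha^n\|^2$ bounded. The $U^n$ are tight, and $X$ is a continuous function of $(A,W,U)$, so a subsequence converges. In the limit, $U$ has a derivative $\alpha$ with $\mathbb E\|\alpha\|_R^2\le\liminf\mathbb E\|\alpha^n\|_R^2$. Equation (2.1) holds, and $W$ is a Brownian motion for the filtration generated by $(A,X,U)$.

If continuous adapted integrands converge in law jointly with their driving Brownian motions, then the stochastic integrals converge jointly with them (Kurtz and Protter, 1991, Theorem 2.2). So $(H^n,S^n)$ converges as well. The posterior (3.1) is a continuous function of $H_t$ and of $S_t+AH_t=\int_0^t(dX+dU)X^\top$. Hence the identity
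$$\mathbb E[f(A)G]=\mathbb E[\pi_t(f)G]$$
passes to the limit, for continuous $f$ and bounded continuous functionals $G$ of $(X,U)$ on $[0,t]$. The limit is therefore a strategy for the filtration of $(X,U)$.

*Best responses.* Along such a sequence, $\delta^n$ is bounded in $L^2(\pi\otimes dt)$. Testing against continuous functions shows that it converges weakly to $\delta$. Up to a term she cannot affect, the cost of player $i$ is
$$\mathbb E\big[\|X-\eta\|^2_{Q_{ii}}+\tfrac12\|\alpha\|_R^2\big]+\mathbb E\langle\delta,\,q+\nabla_i\tilde F^i(\boldsymbol\eta)\rangle.\tag{A.15}$$
This is affine in the law, coercive and lower semicontinuous. Thus best responses exist and form a convex set.

*The fixed point.* Let $\mathcal S^i$ be the set of strategies with $\mathbb E(\mathcal E^i)^p\le C_1L^p$. It is convex. It is compact because the right side of (A.1), in which $K\Delta[e]+e=\alpha-\phi(A,X^*)$, is lower semicontinuous in $(A,W,U)$. For large $C_1$ it is nonempty, and (A.4) shows that all best responses to opponents in $\prod_{j\ne i}\mathcal S^j$ lie in $\mathcal S^i$.

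We claim that $\delta$ depends strongly continuously on the strategy in $\mathcal S^i$. With $\varrho=d\pi_T/d\pi$, we have $\mathbb E[X_t|A=a]=\mathbb E[X_t\varrho(a)]$. In a Skorokhod representation, $X^n\to X$ and $\varrho^n\to\varrho$ uniformly, almost surely. Moreover,
$$\int|X_t^n\varrho^n-X_t\varrho|\,d\pi\le|X_t^n-X_t|+|X_t|\int|\varrho^n-\varrho|\,d\pi .$$
Uniform integrability gives $\delta^n\to\delta$ in $L^1(\pi\otimes dt)$. The sequence is bounded in $L^{2p}$, so it converges in $L^2$.

By (A.15), the best-response correspondence on $\prod_i\mathcal S^i$ has a closed graph. A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point (Glicksberg, 1952). This fixed point is a Nash equilibrium.

#### A.6.2 The cost expansion

Fix $i$. Apply Proposition 3.4 to each player $j$ with $\ell=\tilde\ell^i_j$:
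$$\Lambda^j(\tilde\ell^i_j)+\sum_{k\ne j}\Lambda^k\big((z^i_j)^\top\mathsf B_{jk}x\big)=L\int\beta^j(\tilde\ell^i_j)\,d\pi+O(L^{1/2+\epsilon}).$$
Sum over $j$. The total test function inside $\Lambda^k$ has the Hessian of $\ell^i_k$, and its gradient at $\eta^k$ is $\sum_j\mathsf B_{jk}^\top z^i_j$. By (3.2), it equals $\ell^i_k$ up to a function of $a$, which $\Lambda^k$ ignores. Therefore
$$\sum_{k\ne i}\Lambda^k(\ell^i_k)=L\sum_j\int\beta^j(\tilde\ell^i_j)\,d\pi+O(L^{1/2+\epsilon}).$$
Propositions 3.1 and 3.3 complete the proof. ∎

### A.7 Proof of Theorem 3.2

A best response to myopic opponents exists by Section A.6.1, and it is moderate by (A.4). Since $q\approx0$, formula (A.6) shows that its objective is at least $\mathbb E\mathcal C[w^\circ]-C\log L$. The myopic objective is at most $\mathbb E\mathcal C[w^\circ]+C\log L$. This proves the first claim.

For the myopic strategy, $e=w$, and $w$ is orthogonal to the adapted process $\gamma(\mu,X)$. Hence (A.8) becomes
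$$\Lambda(\ell)=\mathbb E\langle w,\gamma(\mu,X)-\gamma(A,X)\rangle_R+O(\log L).$$
Step 2 of Section A.5 used only moderateness and (A.7), so it applies here. Together with $\gamma(\mu,X)\approx\chi\gamma(\mu,\hat X)$, relation (A.11) gives
$$\gamma(\mu,X)-\gamma(A,X)\approx\gamma'(A,X^*)[\xi].$$
Since $w\approx w^\circ$, Lemma A.3(a) yields
$$\Lambda(\ell)=L\int\beta_0(\ell)\,d\pi+O\big(\sqrt{L\log L}\big).$$
Apply this to $\ell^i_j$ for each $j\ne i$, and use Propositions 3.1 and 3.3. ∎
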